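\documentclass[a4paper]{jpconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A short proof of the boson peak asymptotics in a random matrix model of glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conyuh, Beltukov and Parshin obtained the shape of the boson peak from the equations for the density of vibrational states $g(\omega)$ of a correlated Wishart ensemble on the simple cubic lattice. Starting from the same equations, we give a short proof of their results with error bounds. It rests on one exact identity and one continuity estimate, and it needs neither an expansion of the lattice Green function nor an iteration. For a small relative excess of bonds $\kappa$, the left and right asymptotics hold at low frequencies outside a crossover region of width of order $\kappa^{3/2}$, and this order cannot be reduced. The Debye law holds with the Young modulus $E=2\kappa$. As $\kappa\to0$, the position of the global maximum of $g(\omega)/\omega^2$ is asymptotically proportional to $E$.
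\end{abstract}

\section{Introduction}

Glasses have more low-frequency vibrations than the Debye law predicts. The excess appears as a maximum of $g(\omega)/\omega^2$, called the boson peak, where $g(\omega)$ is the vibrational density of states (VDOS). Conyuh, Beltukov and Parshin~\cite{CBP} found the shape of this peak in a random matrix model and deduced that its frequency is proportional to the Young modulus. They expanded two integral equations and then made different approximations in two regimes. The ranges of validity were stated without proof.

The simplest derivation known to us is the later one of Conyuh and Beltukov~\cite{CB1}. They start from one complex equation and expand the lattice Green function up to its singular term $\sqrt{-Z}$. An iteration gives a formula with three nested square roots, which is then simplified on each side of the crossover. A proof along this route has to control the expansion up to the branch cut, the iteration and the final simplification.

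In the present paper these three steps are avoided. We replace the Green function by a constant, as is done in~\cite{CB2} and in the effective medium theory~\cite{Wyart}. By itself, this crude approximation gives no states below the crossover. However, the imaginary part of the exact equation expresses $g(\omega)$ as a ratio of two quantities, and the crude approximation determines both of them with a small relative error. All errors are controlled by a single H\"older estimate.

\section{Random matrix model}

The model of~\cite{CBP} consists of $N$ unit masses on a periodic simple cubic lattice with unit spacing. The dynamical matrix is $\hat M=\hat B\hat B^T$, where the $K$ columns of the random matrix $\hat B$ describe the bonds. The relative excess of bonds is $\kappa=K/N-1>0$. The elements of $\hat B$ have zero mean and the covariance $\mathbb{E}\,B_{ij}B_{kl}=C_{ik}\delta_{jl}/N$. Here $C_{ii}=12$, $C_{ik}=-2$ for nearest neighbors, and all other elements of $\hat C$ vanish.

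The eigenvalues of $\hat C$ are
\begin{equation}
 \varepsilon(\mathbf k)=12-4\sum_{\alpha=1}^3\cos k_\alpha=8\sum_{\alpha=1}^3\sin^2\frac{k_\alpha}{2}.
\end{equation}
Let $\rho(\varepsilon)$ be their density for $\mathbf k$ uniform in $[-\pi,\pi]^3$, and write $\langle f\rangle=\int f(\varepsilon)\rho(\varepsilon)\,d\varepsilon$. The support of $\rho$ is $[0,24]$, and $\langle\varepsilon\rangle=12$. The function $\rho$ is positive on $(0,24)$, because it is the threefold convolution of a density that is bounded away from zero on $(0,8)$. The substitution $q_\alpha=\sqrt8\sin(k_\alpha/2)$ gives $\varepsilon=|\mathbf q|^2$ and $d^3k=2^{-3/2}(1+O(\varepsilon))\,d^3q$, so
\begin{equation}
 \rho(\varepsilon)=c\sqrt{\varepsilon}\,\bigl(1+O(\varepsilon)\bigr)\quad(\varepsilon\to0),\qquad c=\frac{1}{8\sqrt2\,\pi^2}. \label{eq:rho}
\end{equation}
In particular, the constant $I_1=\langle1/\varepsilon\rangle\approx0.126$ is finite. Throughout the paper, the constants implied by $O(\cdot)$ are absolute.

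\section{Density of vibrational states}

For a Gaussian matrix $\hat B$ and $N\to\infty$, the VDOS is given by the Marchenko--Pastur law~\cite{MP,SC}. In the form of~\cite{Burda1,Burda2}, this law reads
\begin{gather}
 \left\langle\frac{\varepsilon^2}{|\varepsilon-Z|^2}\right\rangle=1+\kappa, \label{eq:hor}\\
 \left\langle\frac{\varepsilon\,|Z|^2}{|\varepsilon-Z|^2}\right\rangle=\omega^2, \label{eq:freq}\\
 g(\omega)=\frac{2\omega Y}{\pi|Z|^2}, \label{eq:g}
\end{gather}
where $Z=X+iY$ and $Y>0$. If there is no such $Z$ for a given $\omega>0$, then $g(\omega)=0$. As in~\cite{CBP}, these equations are the starting point, and all results below concern the function $g$ that they define. We make no claim about the sparse matrices with which $g$ is compared numerically in~\cite{CBP}.

We first estimate the lattice Green function
\begin{equation}
 F(Z)=\left\langle\frac1{\varepsilon-Z}\right\rangle=i\int_0^\infty e^{iZt}\varphi(t)\,dt,\qquad \varphi(t)=\langle e^{-i\varepsilon t}\rangle=e^{-12it}J_0^3(4t).
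\end{equation}
This representation is a standard tool for lattice resolvents, see e.g.~\cite{KM}. The Bessel function obeys $|J_0(x)|\le\sqrt{2/(\pi x)}$ for $x>0$~\cite{Szego}, so $|\varphi(t)|\le\min\{1,(2\pi t)^{-3/2}\}$. Hence $F$ extends continuously to $\Im Z\ge0$, with $|F|\le3/(2\pi)<1/2$ and $F(0)=I_1$. By Fourier inversion, $\rho$ is continuous and $\Im F(X)=\pi\rho(X)$ for real $X$. For any two points of the closed upper half-plane,
\begin{equation}
 |F(Z)-F(Z')|\le\int_0^\infty\frac{\min\{2,\,t|Z-Z'|\}}{(2\pi t)^{3/2}}\,dt=\frac{2}{\pi^{3/2}}\,|Z-Z'|^{1/2}. \label{eq:holder}
\end{equation}

Next, averaging the identity $Z+Z^2/(\varepsilon-Z)=(\varepsilon^2Z-\varepsilon|Z|^2)/|\varepsilon-Z|^2$ gives
\[
 \kappa Z-Z^2F(Z)=Z\left(1+\kappa-\left\langle\frac{\varepsilon^2}{|\varepsilon-Z|^2}\right\rangle\right)+\left\langle\frac{\varepsilon\,|Z|^2}{|\varepsilon-Z|^2}\right\rangle .
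\]
Since $Z$ is not real, Eqs.~(\ref{eq:hor}) and (\ref{eq:freq}) are equivalent to the complex equation used in~\cite{CB1},
\begin{equation}
 \omega^2=\kappa Z-Z^2F(Z). \label{eq:complex}
\end{equation}
Equation~(\ref{eq:freq}) also gives $\omega\ge\sqrt{12}\,|Z|/(24+|Z|)$, so $|Z|\le10\,\omega$ when $\omega\le1$. Using (\ref{eq:holder}) for $\omega\le1$ and $|F|<1/2$ for $\omega>1$, we find that every solution satisfies
\begin{equation}
 |F(Z)-I_1|\le2\sqrt\omega. \label{eq:close}
\end{equation}

For completeness, we check by standard arguments (cf.~\cite{SC}) that $g$ is well defined. Suppose that $Z_1\ne Z_2$ are solutions with the same $\omega$, and put $f_j=Z_j/(\varepsilon-Z_j)$. Subtracting the equations $\omega^2/Z_j=\kappa-\langle f_j\rangle$ gives $\omega^2=\langle\varepsilon f_1f_2\rangle$, while (\ref{eq:freq}) says that $\omega^2=\langle\varepsilon|f_j|^2\rangle$. Thus $\langle\varepsilon|f_1-\bar f_2|^2\rangle=0$ and $Z_1=\bar Z_2$, which is impossible.

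For $0<X\le12$, the left side of (\ref{eq:hor}) decreases strictly in $Y$ from $\infty$ to $0$, so it determines a continuous function $Y(X)$. For $X=0$ it is less than 1 at every $Y>0$, so $Y(X)\to0$ as $X\to0$. Along this curve, (\ref{eq:freq}) defines a continuous and, by uniqueness, injective function $\omega(X)$. It tends to zero with $X$ by (\ref{eq:complex}), and $\omega(12)>1$ because $|Z|>10$ there. Therefore, a solution exists for every $0<\omega\le1$, and $g$ is continuous on this interval.

\section{Low-frequency asymptotics}

The crossover frequency of~\cite{CBP} is $\omega_c=\kappa/(2\sqrt{I_1})$. The asymptotic expressions found there for $\omega<\omega_c$ and $\omega>\omega_c$ are, respectively,
\begin{equation}
 g_l(\omega)=\frac{\omega}{8\pi^2\sqrt{I_1\kappa}}\sqrt{\frac{1-\sqrt{1-\omega^2/\omega_c^2}}{1-\omega^2/\omega_c^2}},\qquad
 g_r(\omega)=\frac{2\sqrt{I_1}}{\pi}\sqrt{1-\frac{\omega_c^2}{\omega^2}}.
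\end{equation}
We show that the accuracy of both is governed by one parameter,
\begin{equation}
 \eta=\frac{\sqrt\omega}{|1-\omega_c^2/\omega^2|}\le\frac{\omega^{3/2}}{|\omega-\omega_c|}=O\!\left(\sqrt\omega+\frac{\kappa^{3/2}}{|\omega-\omega_c|}\right). \label{eq:eta}
\end{equation}
The last bound follows by considering $\omega\ge2\omega_c$ and $\omega<2\omega_c$.

\medskip
\noindent\textbf{Theorem.} {\itshape Let $g$ be defined by Eqs.~(\ref{eq:hor})--(\ref{eq:g}) with $\kappa>0$. There is an absolute constant $\eta_0>0$ such that the following statements hold.
\begin{itemize}
\item[(a)] If $0<\omega\le1$, $\omega<\omega_c$ and $\eta\le\eta_0$, then $g(\omega)=g_l(\omega)\bigl(1+O(\sqrt\eta)\bigr)$.
\item[(b)] If $\omega_c<\omega\le1$, then $g(\omega)=g_r(\omega)\bigl(1+O(\eta)\bigr)$.
\item[(c)] For fixed $\kappa$ and $\omega\to0$, we have $g(\omega)/g_D(\omega)\to1$, where $g_D(\omega)=\omega^2/(2\pi^2E^{3/2})$ is the Debye VDOS with the Young modulus $E=2\kappa$.
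\item[(d)] For sufficiently small $\kappa$, the ratio $g/g_D$ attains its maximum over $\omega>0$, and every point $\omega_b$ where it does so satisfies
\begin{equation}
 \omega_b=\sqrt{\frac32}\,\omega_c\,\bigl(1+O(\kappa^{1/4})\bigr)=\sqrt{\frac{3}{32I_1}}\,E\,\bigl(1+O(\kappa^{1/4})\bigr). \label{eq:BP}
\end{equation}
\end{itemize}}

\medskip
By (\ref{eq:eta}), any prescribed relative accuracy in (a) and (b) is reached for all sufficiently small $\omega$ with $|\omega-\omega_c|\ge\delta$, where $\delta$ is a suitable constant times $\kappa^{3/2}$. These are the ranges stated in~\cite{CBP}.

To prove the theorem, we divide (\ref{eq:complex}) by $Z^2$ and complete the square:
\begin{equation}
 w^2=\frac{\kappa^2}{4\omega^2}-F(Z),\qquad w=\frac{\omega}{Z}-\frac{\kappa}{2\omega}. \label{eq:w}
\end{equation}
The same combination $w$ underlies the iterative formula of~\cite{CB1}. Instead of iterating, we take the imaginary part, $2\Re w\,\Im w=-\Im F(Z)$. Together with (\ref{eq:g}), it gives the exact identity
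\begin{equation}
 g(\omega)=-\frac2\pi\Im w=\frac{\Im F(Z)}{\pi\Re w}. \label{eq:identity}
\end{equation}
Both $g$ and $\Im F(Z)$ are positive, so $w$ lies in the fourth quadrant.

Let $w_0$ be the square root of $\kappa^2/(4\omega^2)-I_1=I_1(\omega_c^2/\omega^2-1)$ in the closed fourth quadrant. The angle between $w$ and $w_0$ is at most $\pi/2$, so $|w+w_0|\ge\max\{|w_0|,|w-w_0|\}$. Since $|w-w_0|\,|w+w_0|\le2\sqrt\omega$ by (\ref{eq:close}), we obtain
\begin{equation}
 w=w_0\bigl(1+O(\eta)\bigr)\quad(\omega\ne\omega_c),\qquad\quad |w-w_0|\le\sqrt2\,\omega^{1/4}. \label{eq:stab}
\end{equation}
The two parts of the boson peak now follow from the two expressions in (\ref{eq:identity}).

\subsection{Left part of the boson peak}

Under the assumptions of (a), put $s=\sqrt{1-\omega^2/\omega_c^2}$, so that $w_0=\kappa s/(2\omega)>0$. The value of $Z$ that corresponds to $w_0$ is real:
\begin{equation}
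 X_0=\frac{\omega}{\kappa/(2\omega)+w_0}=\frac{2\omega^2}{\kappa(1+s)}=\frac{\kappa(1-s)}{2I_1}. \label{eq:X0}
\end{equation}
It is small, because $X_0^2\le\omega^2/w_0^2\le\eta/I_1$. Moreover, $|X_0/Z-1|\le|w-w_0|/w_0=O(\eta)$, so $|Z-X_0|=O(\eta X_0)$ if $\eta_0$ is small enough. Equations (\ref{eq:holder}) and (\ref{eq:rho}) give
\begin{equation}
 \Im F(Z)=\pi\rho(X_0)+O\bigl(\sqrt{\eta X_0}\bigr)=\pi c\sqrt{X_0}\,\bigl(1+O(\sqrt\eta)\bigr).
\end{equation}
Dividing by $\pi\Re w=\pi w_0(1+O(\eta))$, we get
\begin{equation}
 g(\omega)=\frac{c\sqrt{X_0}}{w_0}\bigl(1+O(\sqrt\eta)\bigr),\qquad
 \frac{c\sqrt{X_0}}{w_0}=\frac{\omega}{8\pi^2\sqrt{I_1\kappa}}\,\frac{\sqrt{1-s}}{s}=g_l(\omega). \label{eq:left}
\end{equation}
This proves (a).

\subsection{Right part of the boson peak}

For $\omega>\omega_c$ we have $w_0=-i\pi g_r(\omega)/2$. The imaginary part of the first relation in (\ref{eq:stab}) is therefore statement (b).

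Let us set $g_r=0$ for $\omega\le\omega_c$, so that $g_r=-(2/\pi)\Im w_0$ at all frequencies. The second relation in (\ref{eq:stab}) then gives a bound that also covers the crossover:
\begin{equation}
 |g(\omega)-g_r(\omega)|\le\omega^{1/4}\qquad\text{for all }\omega>0. \label{eq:global}
\end{equation}
If there is no solution $Z$, this bound is trivial, since then $\omega>1$, $g=0$ and $g_r<1$.

Although it is not needed for the theorem, we note that the order of $\delta$ cannot be reduced. Let $\omega=\omega_c+\tau\kappa^{3/2}$ with $0<|\tau|\le1$ and $\kappa\to0$, and let $\asymp$ denote equality up to absolute constant factors. Then $|w_0|\asymp|\tau|^{1/2}\kappa^{1/4}$, and $w=O(\kappa^{1/4})$ by (\ref{eq:stab}). Hence $Z=(1+o(1))\kappa/(2I_1)$, and $\Im F(Z)\asymp\sqrt\kappa$ by (\ref{eq:holder}) and (\ref{eq:rho}). The two expressions in (\ref{eq:identity}) bound $g$ from above and from below, and give $g\asymp\kappa^{1/4}$. Thus $g_l/g\asymp|\tau|^{-1/2}$ for $\tau<0$ and $g_r/g\asymp\tau^{1/2}$ for $\tau>0$. Both asymptotics fail when $|\tau|$ is small.

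\section{Young modulus and boson peak frequency}

As in~\cite{CBP}, the Young modulus is read off from the coefficient of the Debye law. Substituting $X_0=2\omega^2/(\kappa(1+s))$ into (\ref{eq:left}), we find
\begin{equation}
 g_l(\omega)=\frac{\omega^2}{2\pi^2(2\kappa)^{3/2}}\cdot\frac1s\sqrt{\frac{2}{1+s}}. \label{eq:Debye}
\end{equation}
For $\omega\le\omega_c/2$ the second factor is $1+O(\omega^2/\omega_c^2)$. Since $\eta\to0$ as $\omega\to0$, statement (c) follows from (a). No smallness of $\kappa$ is needed here.

To prove (d), let $\kappa\to0$ and put
\[
 R(x)=\frac{g(x\omega_c)}{x^2},\qquad R_0(x)=\frac{g_r(x\omega_c)}{x^2}.
\]
The function $R$ is proportional to $g/g_D$. The function $R_0$ does not depend on $\kappa$: it vanishes for $x\le1$ and equals $(2\sqrt{I_1}/\pi)\sqrt{x^{-4}-x^{-6}}$ for $x\ge1$. It is continuous, tends to zero at infinity and has a unique, nondegenerate maximum at $x=\sqrt{3/2}$.

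For $x\ge1/2$, Eq.~(\ref{eq:global}) gives $|R-R_0|\le\omega_c^{1/4}x^{-7/4}=O(\kappa^{1/4})$. For $x\le1/2$ we have $\eta=O(\sqrt\kappa)$, so (a) and (\ref{eq:Debye}) give $R=O(\omega_c^2\kappa^{-3/2})=O(\sqrt\kappa)$. Therefore $R\to R_0$ uniformly on $(0,\infty)$. Since $R$ is continuous near $\sqrt{3/2}$, it attains its global maximum for small $\kappa$, and all points $x_b$ of the global maximum tend to $\sqrt{3/2}$.

Near this point, (b) gives $R=R_0+O(\sqrt\kappa)$. Hence $R_0(x_b)\ge\max R_0-O(\sqrt\kappa)$, and nondegeneracy yields $x_b=\sqrt{3/2}+O(\kappa^{1/4})$. With $\omega_c=E/(4\sqrt{I_1})$, this is Eq.~(\ref{eq:BP}), and the proof of the theorem is complete.

\section{Conclusion}

For the VDOS defined by Eqs.~(\ref{eq:hor})--(\ref{eq:g}), we have proved the results of~\cite{CBP}: the two low-frequency asymptotics in their stated ranges, the Debye law with $E=2\kappa$, and the linear relation between $\omega_b$ and $E$ as $\kappa\to0$. Both parts of the boson peak come from the identity (\ref{eq:identity}) and the single approximation $w\approx w_0$. Apart from elementary bounds, the lattice enters only through the Debye law (\ref{eq:rho}) of the crystal and the H\"older estimate (\ref{eq:holder}).

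\end{document}
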